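# Honest epistemic uncertainty: regularized variational inference achieves what exact Bayesian inference cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of a posterior distribution is routinely read as the error that remains for lack of data. Futami et al. showed that this variance never exceeds the excess risk, and they proposed a variational objective that gives it a weight $\lambda\le1$. An error bar requires the opposite inequality. We prove that inequality for Gaussian regression over an arbitrary compact class of bounded functions. For every $0<\lambda<1$ there is one prior, independent of the sample size $N$, under which the variance and the excess risk agree up to a constant factor and an additive $O(1/N)$ term. This holds at every true function with exponentially high confidence. The constant does not depend on the complexity of the class, and the same posterior attains the local entropy rate.

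At $\lambda=1$, which is exact Bayesian inference, the statement is false. We construct a class on which, for every prior, the worst-case coverage vanishes along a sequence of sample sizes, even if the variance is inflated by $o(\ln N/\ln\ln N)$. With a suitable prior, an inflation of order $\ln N(\ln\ln N)^2$ suffices on every class. For tempered posteriors, the necessary inflation is polynomial.

## 1 Introduction

Epistemic uncertainty (EU) is the part of the prediction error that more data would remove. Bayesian methods report it through the posterior variance of the predictor or through a mutual information. These reports are exact on average when the truth is drawn from the prior [2]. A user, however, faces one fixed truth and often uses approximate inference.

Futami et al. [1] studied this frequentist situation. They identified both reports with a **Bayesian excess risk (BER)** and bounded it from above in terms of the excess risk. They also proposed an objective for variational inference (VI), rBER($\lambda$), which penalizes the BER less than standard VI does and which improved coverage in their experiments.

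An upper bound on the reported uncertainty does not protect against overconfidence, since a point mass at a wrong function satisfies it. The reverse bound is known to be delicate. It fails for natural priors in infinite dimensions [3, 4], and positive results usually rely on special models or on a prior tailored to the sample size (Sec. 4).

In this paper, we determine for which $\lambda\in(0,1]$ the reverse bound can be achieved in every model. Our contributions are as follows:

- For every $\lambda<1$ and every compact regression class, we construct a single prior under which the BER of the rBER($\lambda$) posterior is a valid error bar at all sample sizes (Theorem 1). The guarantee also covers inexact minimizers.
- We show that no prior achieves this for exact or tempered Bayesian inference on a certain class (Theorem 2). For exact inference, the inflation of the variance that is necessary and sufficient in general is $(\ln N)^{1+o(1)}$ (Theorems 2 and 3).

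## 2 Background of excess risk and regularized variational inference

### 2.1 Excess risks

Let $\mathcal F$ be a class of measurable functions $\mathcal X\to[-M,M]$ that is compact in the supremum norm. Hölder balls and neural networks with bounded weights and inputs are examples. We observe i.i.d. pairs $Z_i=(X_i,Y_i)$, $i\le N$, where
$$X_i\sim\nu,\qquad Y_i=f^*(X_i)+\xi_i,\qquad f^*\in\mathcal F,$$
and $\xi_i$ is standard normal and independent of $X_i$. Any known noise variance reduces to this case by scaling. We write $\|\cdot\|$ for the $L^2(\nu)$ norm and $B(g,r)$ for the closed ball in $\mathcal F$.

For a distribution $q$ on $\mathcal F$ with mean $m_q$, the prediction excess risk, Bayesian excess risk and excess risk of [1], conditional on the training data, are
$$\mathrm{PER}(q)=\|m_q-f^*\|^2,\qquad \mathrm{BER}(q)=\mathbb E_q\|f-m_q\|^2,\qquad \mathrm{ER}(q)=\mathbb E_q\|f-f^*\|^2 .$$
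Theorem 2 of [1] gives
$$\mathrm{PER}(q)+\mathrm{BER}(q)=\mathrm{ER}(q).\tag{1}$$
We also use the in-sample version $\widehat{\mathrm{BER}}(q)=N^{-1}\sum_i\mathrm{Var}_qf(X_i)$.

### 2.2 The regularized objective

Given a prior $\pi$ on $\mathcal F$, the rBER($\lambda$) posterior $\hat q$ minimizes
$$\frac12\sum_{i=1}^N\Big[(Y_i-m_q(X_i))^2+\lambda\,\mathrm{Var}_qf(X_i)\Big]+\mathrm{KL}(q|\pi)\tag{2}$$
over all distributions $q$. Let $\Delta(q)$ be the amount by which (2) exceeds its minimum.

At $\lambda=1$, (2) is the standard VI objective and its minimizer is the exact posterior $\pi_N$. The tempered posterior $\pi_N^\beta$ raises the likelihood to the power $\beta\in(0,1]$.

### 2.3 Local entropy

We call $\varepsilon$ *admissible* for $N$ if $N\varepsilon^2\ge1$ and every ball $B(g,r)$ with $g\in\mathcal F$ and $r\ge\varepsilon$ contains at most $e^{N\varepsilon^2}$ points whose pairwise distances exceed $r/2$. This is the classical rate of Le Cam and Birgé [14, 15]. It gives $\varepsilon^2=O(d/N)$ in doubling dimension $d$, and the usual nonparametric rates for Hölder balls.

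## 3 Analysis of the validity of epistemic uncertainty

We consider two questions. **(Q1)** Can a fixed prior make the BER bound the excess risk at every truth and sample size, while the posterior still learns at the right rate? **(Q2)** Is it necessary to depart from Bayes' rule to achieve this? Complete proofs are in the appendices.

### 3.1 Equivalence of Bayesian excess risk and excess risk

**Theorem 1.** *Let $0<\lambda<1$. There are a constant $C$, depending only on $\lambda$ and $M$, and a prior $\pi$ on $\mathcal F$ with the following property. For all $N\ge1$, $f^*\in\mathcal F$, $u\ge1$ and admissible $\varepsilon$, with probability at least $1-e^{-u}$, every distribution $q$ on $\mathcal F$ satisfies*
$$\mathrm{BER}(q)\le\mathrm{ER}(q)\le C\Big(\mathrm{BER}(q)+\frac{\Delta(q)+u}{N}\Big),\tag{3}$$
$$\mathrm{ER}(q)\le C\Big(\varepsilon^2+\frac{\Delta(q)+u}{N}\Big).\tag{4}$$
*On the same event, the upper bound in (3) holds with $\widehat{\mathrm{BER}}$ in place of $\mathrm{BER}$, and $\widehat{\mathrm{BER}}(q)\le C(\mathrm{ER}(q)+(\Delta(q)+u)/N)$.*

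*Outline of the proof.* Consider the shell of functions at distance about $r$ from $f^*$. We show that the optimum of (2) beats the Bayesian free energy of this shell by a multiple of $Nr^2$.

If the posterior restricted to the shell has variance of order $r^2$, lowering $\lambda$ provides this gain directly. Otherwise the shell hardly fits the noise. We then improve on it by mixing each of its functions with a local posterior around that function. This costs no more than the function itself at $\lambda=1$, and strictly less at $\lambda<1$. A nested random walk gives one prior that contains all the required local priors. See Appendix B.

In particular, the ball with center $m_{\hat q}$ and squared radius $C(\widehat{\mathrm{BER}}(\hat q)+u/N)$ is *honest*: it covers every $f^*$ with probability at least $1-e^{-u}$. Its squared radius is $O(\varepsilon^2+u/N)$. Integrating the tail gives a converse to the averaged bound of [1]:
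$$\mathbb E\,\mathrm{ER}(\hat q)\le C\big(\mathbb E\,\mathrm{BER}(\hat q)+1/N\big).$$

**Remark 1.** The bounds hold for all $q$ simultaneously. A restricted variational family or incomplete optimization enters only through $\Delta(q)$.

**Remark 2.** The theorem also covers the mutual information $I$ between $f\sim q$ and the label at $x$. We have $I\le\frac12\mathrm{Var}_qf(x)$. Conversely, Pinsker's inequality with the test function $\tanh Y$ gives $I\ge c_M\mathrm{Var}_qf(x)$, because $s\mapsto\mathbb E\tanh(s+\xi)$ has a derivative bounded below on $[-M,M]$.

**Remark 3.** The prior must be chosen, as the example of a point mass shows. Ours depends on $\mathcal F$, $\nu$ and $\lambda$. We do not claim that it can be computed efficiently.

### 3.2 Limits of exact and tempered Bayesian inference

**Theorem 2.** *There are an input distribution and a countable compact class $\mathcal F$ with $M=1$ for which the following holds. Let $\psi_N\ge1$ satisfy $\psi_N=o(\ln N/\ln\ln N)$ if $\beta=1$, or $\psi_N\le N^{1/3}$ if $0<\beta<1$. Then every prior on $\mathcal F$ has*
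$$\liminf_{N\to\infty}\ \inf_{f^*\in\mathcal F}\ P_{f^*}\Big(\mathrm{PER}(\pi_N^\beta)\le\psi_N\,\mathrm{BER}(\pi_N^\beta)+\frac{\ln N}{N}\Big)=0.\tag{5}$$

*Outline of the proof.* The class contains clouds of functions that cannot be detected before prescribed sample sizes. Coverage forces the posterior to keep a share of its mass on undetected clouds. These shares compound, and the total mass they require exceeds one. See Appendix C.

Theorem 1 applies to this same class. Thus the data contain enough information for honest error bars, and the failure comes from the update rule. The logarithmic loss at $\beta=1$ is essentially the worst possible.

**Theorem 3.** *For every $\mathcal F$ and $\nu$ there is a prior such that, for all $f^*\in\mathcal F$,*
$$\mathbb E\sup_{N\ge16}\frac{\mathrm{PER}(\pi_N)}{\ln N\,(\ln\ln N)^2\,\big(\mathrm{BER}(\pi_N)+1/N\big)}\le C,$$
*where $C$ depends only on $M$.*

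*Outline of the proof.* Doob's inequality proves the bound on average over any prior. A fixed-point argument finds a prior for which it holds at every $f^*$. See Appendix D.

Together, the three theorems show that for $\lambda\in(0,1]$, a constant-factor guarantee is available in every model exactly when $\lambda<1$.

## 4 Relation to existing work

**Coverage of credible sets.** Cox [3] and Freedman [4] showed that particular priors can undercover. Theorem 2 concerns all priors on one model. Adaptive coverage is known for specific hierarchical priors under conditions on the truth [5, 6]. Kleijn [7] converts credible sets into asymptotic confidence sets by enlarging them.

The closest general results are those of Müller and Norets [8] and Duanmu, Roy and Smith [9]. They obtain priors with exact coverage by fixed-point arguments, and Theorem 3 borrows that idea. Their priors are constructed for a given experiment and level, and hence depend on $N$. Theorem 1 gives up a constant factor in exchange for one prior at all sample sizes and levels, with a rate guarantee.

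**Aggregation.** The objective (2) is a form of $Q$-aggregation [10, 11, 12]. In that literature, the curvature present at $\lambda<1$ yields optimal deviation bounds, most relevantly the local bounds of Mourtada, Vaškevičius and Zhivotovskiy [13]. Those bounds involve the unknown truth. We use the same curvature to bound the risk by an observable variance.

**Techniques.** Lemma 1 is a non-asymptotic relative of Watanabe's identity between the generalization gap and the posterior variance [18]. Lemma 2 follows Panchenko's symmetrization [19]. The minimax step in Lemma 3 is modeled on the redundancy–capacity theorem [22], and Lemma 4 uses Catoni's localized priors [21]. Our multiscale prior is motivated by the doubling measures of Vol'berg and Konyagin [17]. The proof of (4) is a prior mass argument in the style of [16]. Lemma 5 is a standard random coding and soft covering computation [23].

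## 5 Conclusion

Reducing the weight of the BER in the variational objective makes it possible for the reported uncertainty to match the true excess risk in every compact Gaussian regression model. Exact Bayesian inference can lose a logarithmic factor whatever the prior, and tempering can lose a polynomial one.

Our results assume a well-specified model and concern errors averaged over $\nu$. Efficient priors, pointwise error bars, and the iterated logarithms separating Theorems 2 and 3 remain open.

## References

[1] F. Futami, T. Iwata, N. Ueda, I. Sato, M. Sugiyama. Excess risk analysis for epistemic uncertainty with application to variational inference. arXiv:2206.01606, 2022.

[2] A. Xu, M. Raginsky. Minimum excess risk in Bayesian learning. *IEEE Trans. Inf. Theory*, 2022.

[3] D. Cox. An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.*, 1993.

[4] D. Freedman. On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.*, 1999.

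[5] B. Szabó, A. van der Vaart, J. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.*, 2015.

[6] J. Rousseau, B. Szabó. Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.*, 2020.

[7] B. Kleijn. On the frequentist validity of Bayesian limits. arXiv:1611.08444.

[8] U. Müller, A. Norets. Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.*, 2016.

[9] H. Duanmu, D. Roy, A. Smith. Existence of matching priors on compact spaces. arXiv:2011.03655.

[10] J.-Y. Audibert. Aggregated estimators and empirical complexity for least square regression. *Ann. Inst. H. Poincaré*, 2004.

[11] P. Rigollet. Kullback–Leibler aggregation and misspecified generalized linear models. *Ann. Statist.*, 2012.

[12] D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*, 2012.

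[13] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Local risk bounds for statistical aggregation. *COLT*, 2023.

[14] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.

[15] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

[16] S. Ghosal, J. Ghosh, A. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 2000.

[17] A. Vol'berg, S. Konyagin. On measures with the doubling condition. *Izv. Akad. Nauk SSSR*, 1987.

[18] S. Watanabe. Equations of states in singular statistical estimation. *Neural Networks*, 2010.

[19] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.*, 2003.

[20] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[21] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

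[22] D. Haussler. A general minimax result for relative entropy. *IEEE Trans. Inf. Theory*, 1997.

[23] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

[24] K. Fan. A minimax inequality and applications. In *Inequalities III*, 1972.

## A Notation and preliminaries

In Appendices A and B, $c$ and $C$ are positive constants depending only on $\lambda$ and $M$. Subscripts such as $C_A$ show further dependence. Put $d=f-f^*$ and
$$\ell(f,Z)=-\xi d(X)+\tfrac12d(X)^2,$$
$$L(q,Z)=\mathbb E_q\ell(f,Z)-\tfrac{1-\lambda}2\mathrm{Var}_qf(X)=-\xi\,\mathbb E_qd(X)+\tfrac12\big[(\mathbb E_qd(X))^2+\lambda\mathrm{Var}_qf(X)\big].$$
Let $\ell_N$ and $L_N$ be their sums over the sample. Up to a term free of $q$, (2) equals $L_N(q)+\mathrm{KL}(q|\pi)$. Define
$$\Phi_\lambda(\rho)=\min_q\{L_N(q)+\mathrm{KL}(q|\rho)\}.$$

We abbreviate the Donsker–Varadhan inequality $\mathbb E_qh\le\mathrm{KL}(q|\rho)+\ln\mathbb E_\rho e^h$ as DV. We use three elementary facts.

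**(P1)** $\Phi_\lambda(\rho)\le\Phi_1(\rho)=-\ln\mathbb E_\rho e^{-\ell_N}$. If $\rho\ge a\rho'$, then $\Phi_\lambda(\rho)\le\Phi_\lambda(\rho')+\ln(1/a)$.

**(P2)** $\Phi_\lambda$ is convex. For a Markov kernel $K$ and a distribution $\mu$,
$$\Phi_\lambda(\rho K)\le\mathrm{KL}(\mu|\rho)+\mathbb E_{g\sim\mu}\Phi_\lambda(K(g,\cdot)).$$
Both claims follow by mixing minimizers, using the convexity of $L$ in $q$ and the convexity and chain rule of KL.

**(P3)** If $|e|\le2M$ and $A>0$, then $\mathbb E\exp(A\xi e(X)+Ae(X)^2)\le\exp(C_A\|e\|^2)$.

For fixed inputs and noise, $\Phi_\lambda(\rho)$ is lower semicontinuous in $(\rho,f^*)$. Indeed, it is the minimum of a jointly lower semicontinuous function over a weakly compact set.

## B Proof of Theorem 1

In B.1–B.4 the class is finite and $N$ is at most a fixed horizon. No constant depends on either restriction, and B.5 removes both.

### B.1 Three lemmas

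**Lemma 1.** *Let $\rho_N$ be the exact posterior of a prior $\rho$, and let $\mu=\mathbb E\rho_N$. Then*
$$\mathbb E\Phi_1(\rho)\ge\mathrm{KL}(\mu|\rho)+\tfrac N2\mathrm{ER}(\mu)-CN\,\mathbb E\,\widehat{\mathrm{BER}}(\rho_N).$$

*Proof.* Let $Z_1'$ be a fresh observation. Put $G=\ell(\cdot,Z_1')-\ell(\cdot,Z_1)$ and $\gamma=\mathbb E\,\mathbb E_{\rho_N}G$. We have $\Phi_1(\rho)=\mathbb E_{\rho_N}\ell_N+\mathrm{KL}(\rho_N|\rho)$. By exchangeability and convexity of KL,
$$\mathbb E\Phi_1(\rho)\ge\tfrac N2\mathrm{ER}(\mu)-N\gamma+\mathrm{KL}(\mu|\rho).$$

Let $q_s\propto\rho_Ne^{-sG}$. Then $q_1$ is the posterior with $Z_1$ replaced by $Z_1'$. Swapping these two observations gives
$$2\gamma=\mathbb E[\mathbb E_{q_0}G-\mathbb E_{q_1}G]=\mathbb E\int_0^1\mathrm{Var}_{q_s}G\,ds.$$

Let $q^\circ$ be the posterior from $Z_2,\dots,Z_N$. As a function of $f(X)\in[-M,M]$, the loss $\ell(f,Z)$ is $(|\xi|+2M)$-Lipschitz. This bounds the density ratios to $q^\circ$ and gives
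$$\mathrm{Var}_{q_s}G\le e^{C(1+|\xi_1|+|\xi_1'|)}\big(\mathrm{Var}_{q^\circ}f(X_1)+\mathrm{Var}_{q^\circ}f(X_1')\big),$$
$$\mathrm{Var}_{\rho_N}f(X_1)\ge e^{-C(1+|\xi_1|)}\mathrm{Var}_{q^\circ}f(X_1).$$
The noises $\xi_1,\xi_1'$ are independent of $(q^\circ,X_1,X_1')$. Hence $\gamma\le C\,\mathbb E\,\mathrm{Var}_{\rho_N}f(X_1)=C\,\mathbb E\,\widehat{\mathrm{BER}}(\rho_N)$. ∎

**Lemma 2.** *Suppose that $\rho$ is supported in $B(f^*,3r)$ and $T=Nr^2\ge1$. For $\Phi=\Phi_\lambda(\rho)$ or $\Phi_1(\rho)$, and every $\eta>0$,*
$$P(|\Phi-\mathbb E\Phi|>\eta T)\le C_\eta e^{-c_\eta T}.$$

*Proof.* Let $U=\ln\mathbb E_\rho\exp(2\sum_i\xi_id(X_i))$, $U'=\mathbb E_\rho\ell_N$ and $H=U+2U'$. By (P3), Jensen and Hölder, $\mathbb Ee^{H/3}\le e^{CT}$.

By DV, the objective at any $q$ is at least $\frac12\mathrm{KL}(q|\rho)-U/2$. At $q=\rho$ it is at most $U'$. So the minimizer has $\mathrm{KL}\le H$.

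Let $\tilde\Phi$ be the minimum over $\mathcal Q=\{q:\mathrm{KL}(q|\rho)\le AT\}$. Then
$$0\le\tilde\Phi-\Phi\le\tfrac12H\,\mathbf 1\{H>AT\}.$$
For a large constant $A$, this gives $P(\tilde\Phi\ne\Phi)\le e^{-T}$ and $|\mathbb E\tilde\Phi-\mathbb E\Phi|\le C$. It remains to treat $\tilde\Phi$.

Take an independent sample $Z'$, and let uniform signs $\sigma_i$ select between $Z_i$ and $Z_i'$. Given both samples, the resulting value of $\tilde\Phi$ is a minimum of affine functions of $\sigma$. It is therefore a concave function $\varphi(\sigma)$, and it is $\Lambda$-Lipschitz with
$$\Lambda^2=\sup_{q\in\mathcal Q}\sum_i\big(L(q,Z_i)^2+L(q,Z_i')^2\big).$$
Talagrand's inequality [20] implies that a convex or concave $\Lambda$-Lipschitz function of uniform signs satisfies $\mathbb Ee^{s(\varphi-\mathbb E\varphi)}\le e^{Cs^2\Lambda^2}$ for all real $s$. By Jensen and Cauchy–Schwarz,
$$\mathbb Ee^{s(\tilde\Phi-\mathbb E\tilde\Phi)}\le\mathbb Ee^{s(\varphi(\sigma)-\varphi(-\sigma))}\le\mathbb Ee^{Cs^2\Lambda^2}.$$

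Now $L(q,Z)^2\le C(1+\xi^2)\mathbb E_qd(X)^2$, and $\mathbb Ee^{c(1+\xi^2)d(X)^2}\le e^{C\|d\|^2}$ for small $c$. Thus DV gives $\mathbb Ee^{c\Lambda^2}\le e^{CT}$. By Jensen, the last display is at most $e^{Cs^2T}$ for $|s|\le c$. A Chernoff bound finishes the proof. ∎

**Lemma 3.** *Fix $g\in\mathcal F$, $r>0$, an integer $n\ge1$ and $\delta\in(0,1)$. Let $K$ be a kernel that moves every point by at most $\delta r$. There is a distribution $\rho$ on $B(g,r)$ such that, for all $f^*\in B(g,r)$ and $n\le N\le(1+\delta)n$,*
$$\mathbb E\Phi_\lambda\big(\tfrac12\delta_g+\tfrac12\rho K\big)\le N\Big[\Big(\frac12-\frac{1-\lambda}8\Big)\|f^*-g\|^2+6\delta r^2\Big].$$
*Here $\delta_g$ is the point mass at $g$.*

*Proof.* We first prove the bound for $N=n$, with $\delta$ in place of $6\delta$. The left side is convex and lower semicontinuous in $\rho$. By the minimax theorem, it suffices to prove, for every $\rho$, the bound averaged over $f^*\sim\rho$.

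Let $D^2=\mathbb E_\rho\|f^*-g\|^2$. Let $\rho_n$ be the exact posterior, and use the trial distribution $q=\frac12\delta_g+\frac12\rho_nK$. Then
$$\mathbb E\,\mathrm{KL}\big(q\,\big|\,\tfrac12\delta_g+\tfrac12\rho K\big)\le\tfrac12I(f^*;Z_1,\dots,Z_n)\le\tfrac12\mathbb E\,\mathrm{KL}(P_{f^*}^n|P_g^n)=nD^2/4 .$$

Draw $f\sim\rho_n$ and $f'\sim K(f,\cdot)$. By convexity of $L$,
$$\mathbb EL(q,Z_i)\le\mathbb E\Big[\tfrac12\ell(g,Z_i)+\tfrac12\ell(f',Z_i)-\tfrac{1-\lambda}8(f'-g)(X_i)^2\Big].$$
The joint law of $f$ and the data equals that of $f^*$ and the data. Consequently,
$$\mathbb E\ell(g,Z_i)=D^2/2,\qquad\mathbb E\ell(f',Z_i)=\tfrac12\mathbb E\|f'-f\|^2\le\delta^2r^2/2,$$
$$\mathbb E(f'-g)(X_i)^2=\mathbb E\|f'-g\|^2\ge D^2-2\delta r^2.$$
Adding these bounds proves the claim for $N=n$.

For $N>n$, keep the minimizer from the first $n$ observations. It is supported in $B(f^*,3r)$, so each additional observation costs at most $9r^2/2$ in expectation. ∎

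### B.2 Construction of the prior

Fix $\delta\le(1-\lambda)/384$. It will be reduced in B.4, depending only on $\lambda$ and $M$. Put $t_j=(1+\delta)^j$ and $a_j=t_j^{-1/2}$. Let $k_0$ be the least integer with $2^{k_0}\ge2/\delta$. For a kernel $K$, define
$$|K|=\max_g\big(\mathbb E_{f\sim K(g,\cdot)}\|f-g\|^2\big)^{1/2}.$$
Then $|KK'|\le|K|+|K'|$.

We define kernels with $|K_j|\le a_j$ by backward induction, starting from the identity at an index beyond the horizon. Given $K_{j+1}$, let $\tilde K_j$ be $K_{j+1}$ conditioned on moving by at most $2a_j$. Markov's inequality gives $K_{j+1}\ge\frac34\tilde K_j$.

For $k\ge k_0$ and $r=2^ka_j$, define two distributions on $B(g,r)$:

- $\rho_{g,j,k}$ is given by Lemma 3 with $n=\lceil t_j\rceil$ and kernel $\tilde K_j$.
- $\rho'_{g,j,k}$ is uniform on a maximal $\delta r$-separated subset.

Let $J_j(g,\cdot)$ be $\sum_{k\ge k_0}8^{-k}(\rho_{g,j,k}+\rho'_{g,j,k})$, with the remaining mass placed at $g$. Then $|J_j|\le a_j$. Set
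$$K_j=(1-b)\sum_{i\ge0}b^iK_{j+1}(J_jK_{j+1})^i .$$
If $\iota$ has the geometric law in this sum, Minkowski's inequality gives $|K_j|\le a_{j+1}+2a_j(\mathbb E\iota^2)^{1/2}$. This is at most $a_j$ for a sufficiently small $b=b(\delta)>0$, which completes the induction.

Let $\pi$ be any row of $K_0$. Each $K_j$ is a Markov kernel followed by $K_{j+1}$. So for every $j$, we have $\pi=\pi'K_j$ for some distribution $\pi'$. Also $K_j\ge bK_jJ_jK_{j+1}$. Therefore
$$\pi\ge\tfrac{3b}4\,\pi J_j\tilde K_j\qquad\text{for every }j.\tag{6}$$

From now on, fix $N$ and $f^*$, and choose $j$ with $t_j\le N<t_{j+1}$. The $k$th shell is
$$A=\{f:r/2<\|f-f^*\|\le r\},\qquad r=2^ka_j,\qquad T=Nr^2\in[4^k,2\cdot4^k].$$
We write $\pi_A$ for $\pi$ conditioned on $A$, and we ignore sets of zero prior mass.

### B.3 Comparison of free energies

For $k\ge k_0$, let
$$\bar\rho=\mathbb E_{g\sim\pi_A}\big[\tfrac12\delta_g+\tfrac12\rho_{g,j,k}\tilde K_j\big].$$
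This distribution is supported in $B(f^*,3r)$. By (6), $\pi\ge c\,8^{-k}\pi(A)\bar\rho$.

Let $S$ be the expectation of $N\widehat{\mathrm{BER}}$ for the exact posterior of $\pi_A$, and let $\mu$ be the expectation of that posterior. We bound $\mathbb E\Phi_\lambda(\bar\rho)$ in two ways.

First, use that posterior as a trial distribution. Since $\bar\rho\ge\pi_A/2$,
$$\mathbb E\Phi_\lambda(\bar\rho)\le\mathbb E\Phi_1(\pi_A)-\tfrac{1-\lambda}2S+\ln2 .$$

Second, $f^*\in B(g,r)$ for every $g\in A$. By (P2), Lemma 3 and then Lemma 1,
$$\mathbb E\Phi_\lambda(\bar\rho)\le\mathrm{KL}(\mu|\pi_A)+\tfrac N2\mathrm{ER}(\mu)-\tfrac{1-\lambda}{32}T+6\delta T\le\mathbb E\Phi_1(\pi_A)+CS-\tfrac{1-\lambda}{64}T .$$

A convex combination of the two bounds eliminates $S$ and gives
$$\mathbb E\Phi_\lambda(\bar\rho)\le\mathbb E\Phi_1(\pi_A)-cT+1.$$
Apply Lemma 2 to both free energies, and then (P1). The cost $k\ln8+C$ is negligible against $T$ once $k\ge k_1$, a constant. For such $k$, with probability at least $1-Ce^{-cT}$,
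$$\Phi_\lambda(\pi)+\ln\int_Ae^{-\ell_N}d\pi\le-2c_1T,$$
where $c_1>0$ is a constant.

Take a union bound over all $k\ge k_1$ with $4^k\ge u$. On the remaining set, $N\|d\|^2\le Cu$, and the integral of $e^{-\ell_N}$ is at most $e^{-\Phi_\lambda(\pi)}$ by (P1). Summing, with probability at least $1-Ce^{-cu}$,
$$\Phi_\lambda(\pi)+\ln\mathbb E_\pi\exp\big(-\ell_N+c_1N\|d\|^2\big)\le Cu.\tag{7}$$

### B.4 The rate

Here $c_0,C_0$ denote constants that do not depend on $\delta$. Put
$$W_N(f)=\sum_i\big[\xi_id(X_i)-\tfrac\lambda2d(X_i)^2\big].$$
Then $L_N(q)\ge-\mathbb E_qW_N$. For $B=B(f^*,s)$, (P3) and Markov's inequality show that, with probability at least $1-2e^{-Ns^2}$,
$$\Phi_\lambda(\pi)\le-\ln\pi(B)+C_0Ns^2,\qquad\ln\int_Be^{W_N}d\pi\le\ln\pi(B)+C_0Ns^2.\tag{8}$$
The first bound uses the trial distribution $\pi_B$.

Consider a shell with $r\ge C_1\varepsilon$, where $C_1$ is large depending on $\delta$. Iterating admissibility shows that a $\delta r$-separated subset of a ball of radius $r$ has at most $e^{C_\delta N\varepsilon^2}$ points. For $g\in A$, the support of $\rho'_{g,j,k}$ contains a point within $\delta r$ of $f^*$. Thus (6) gives
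$$\pi(B(f^*,2\delta r))\ge\tfrac{3b}4\,8^{-k}e^{-C_\delta N\varepsilon^2}\pi(A).$$
By (8), with probability at least $1-2e^{-\delta^2T}$,
$$\Phi_\lambda(\pi)\le-\ln\pi(A)+C_0\delta^2T+C_\delta(N\varepsilon^2+k).$$

Next, round $f\in A$ to a maximal $\delta r$-separated subset of $B(f^*,r)$. This writes $d=\bar d+e$ with $\|e\|\le\delta r$ and $\|\bar d\|\ge r/4$. Since $d^2\ge\bar d^2/2-e^2$,
$$W_N(f)\le\sum_i\big[\xi_i\bar d(X_i)-\tfrac\lambda4\bar d(X_i)^2\big]+\sum_i\big[\xi_ie(X_i)+\tfrac12e(X_i)^2\big]=:W'+W''.$$
For each net point,
$$\mathbb Ee^{\lambda W'/4}=\big(\mathbb Ee^{-\lambda^2\bar d(X)^2/32}\big)^N\le e^{-c_0T}.$$
A union bound over the net gives $\max W'\le-c_0T$, after reducing $c_0$. Also, (P3) gives $\ln\mathbb E_{\pi_A}e^{W''}\le C_0\delta^2T$. Both bounds hold with probability at least $1-Ce^{-cT}$.

Choose $\delta$ small and then $C_1$ large. Combining the estimates gives, for a constant $c_2>0$,
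$$\Phi_\lambda(\pi)+\ln\int_Ae^{W_N}d\pi\le-2c_2T.$$
Sum over these shells and apply (8) to the remaining ball. With probability at least $1-Ce^{-cN\varepsilon^2}$,
$$\Phi_\lambda(\pi)+\ln\mathbb E_\pi\exp\big(W_N+c_2N\|d\|^2\big)\le CN\varepsilon^2.\tag{9}$$

### B.5 Passage to a compact class

Take increasing finite subsets of $\mathcal F$ whose union is dense in the supremum norm, with horizons tending to infinity. Admissibility passes to subsets. A subsequence of the resulting priors converges weakly to a prior $\pi$.

Given $f^*$, approximate it by points of these subsets, keeping the inputs and noise fixed. The left sides of (7) and (9) are lower semicontinuous in $(\pi,f^*)$. So a violation at the limit implies a violation at all sufficiently late terms. By Fatou's lemma, (7) and (9) hold for $\pi$, for every $N$ and $f^*$, with the same probabilities.

### B.6 In-sample and population variance

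**Lemma 4.** *For any prior and any $A\ge1$, with probability at least $1-3e^{-u}$, all $q$ satisfy*
$$\widehat{\mathrm{BER}}(q)\le C_A\mathrm{BER}(q)+\frac CA\Big(\mathrm{ER}(q)+\frac{\Delta(q)+u}N\Big).$$

*Proof.* Let $\pi^\circ\propto e^{-N\|d\|^2}\pi$. Comparing the objective at $q$ and at $\pi^\circ$ gives
$$L_N(q)+\mathrm{KL}(q|\pi^\circ)-N\,\mathrm{ER}(q)\le\mathbb E_{\pi^\circ}\big[\ell_N-N\|d\|^2\big]+\Delta(q).$$
For small $c$, we have $\mathbb Ee^{c(\ell(f,Z)-\|d\|^2)}\le1$. Hence the first term on the right is at most $Cu$, outside an event of probability $e^{-u}$. Outside another such event, DV and (P3) give, for all $q$,
$$-2L_N(q)\le2\,\mathbb E_q\sum_i\xi_id(X_i)\le\mathrm{KL}(q|\pi^\circ)+CN\,\mathrm{ER}(q)+u.$$
Therefore $\mathrm{KL}(q|\pi^\circ)\le C(N\,\mathrm{ER}(q)+\Delta(q)+u)$.

Finally, apply DV to $q\otimes q$ and $\pi^\circ\otimes\pi^\circ$, with the function $A\sum_i(f-f')(X_i)^2-C_AN\|f-f'\|^2$. Its exponential has mean at most one. Outside a third event of probability $e^{-u}$,
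$$2AN\,\widehat{\mathrm{BER}}(q)\le2C_AN\,\mathrm{BER}(q)+2\,\mathrm{KL}(q|\pi^\circ)+u.$$
Substituting the bound on KL proves the lemma. ∎

### B.7 Completion of the proof

By definition,
$$\mathbb E_q\ell_N+\mathrm{KL}(q|\pi)=\Phi_\lambda(\pi)+\Delta(q)+\tfrac{1-\lambda}2N\,\widehat{\mathrm{BER}}(q).$$
Thus DV and (7) give
$$c_1N\,\mathrm{ER}(q)\le\tfrac{1-\lambda}2N\,\widehat{\mathrm{BER}}(q)+\Delta(q)+Cu.$$
This is the in-sample form of (3). Lemma 4 with a large constant $A$ yields (3), after absorbing the ER term into the left side. The lower bound in (3) is (1). Lemma 4 also gives the stated upper bound on $\widehat{\mathrm{BER}}$.

Similarly, DV and (9) give $c_2N\,\mathrm{ER}(q)\le\Delta(q)+CN\varepsilon^2$. Apply this with the admissible value $(\varepsilon^2+u/N)^{1/2}$ to obtain (4).

The total failure probability is at most $Ce^{-cu}$. Replacing $u$ by a constant multiple makes it at most $e^{-u}$. ∎

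## C Proof of Theorem 2

Symbols introduced here are local to this appendix. We write $P_h^t$ and $p_h^t$ for the law and density of $t$ observations with regression function $h$.

### C.1 The class

An input is $X=(a,\sigma)$. Here $a$ labels one of countably many *regions*, and $\sigma\in\{\pm1\}^{\mathbb N}$ is an independent sequence of uniform signs. Region $0$ has probability $1/2$.

**The chain.** It consists of the functions $s_i\mathbf 1\{a=0\}$, where $s_i=\exp(-i^{1/3})$ and $i\ge27$. We identify each with the number $s_i$. The gaps decrease with $i$, and the gap $\zeta$ below a chain point $s$ satisfies
$$\frac1{4\ln^2(1/s)}\le\frac\zeta s\le\frac1{3\ln^2(1/s)}.\tag{10}$$

**Clouds.** For a large integer $n$, put
$$G=\lceil\ln^6n\rceil,\quad K=\lfloor0.1\log_2n\rfloor,\quad p=\ln^{-8}n,\quad\kappa=18\ln\ln n,\quad\tau=\Big\lfloor\frac n{G(K+1)}\Big\rfloor.$$
A *cloud* has a squared radius $r^2\in[n^{-0.8},n^{-0.6}]$, a time $t\in[n,2n]$, and its own region of probability $p$. Let
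$$\gamma=r/\sqrt p,\qquad\theta=(nr^2)^{2/3},\qquad\mu=p\big(\gamma^2-\mathbb E\ln\cosh(\gamma(\gamma+\xi))\big)\ge r^2/4.$$
The cloud consists of the functions equal to $\gamma\sigma_w$ on its region and zero elsewhere, for $w\le W=\lceil e^{t\mu+2\theta}\rceil$. They are orthogonal and have norm $r$.

**Blocks.** The block of scale $n$ uses the following ingredients, for $j\le G$ and $k\le K$:

- clouds $B_j$ of squared radius $R^2=n^{-0.6}$;
- clouds $S_{j,k}$ of squared radius $r_k^2=2^{-k}n^{-0.7}$;
- *markers* $e_j$, each constant on its own region of probability $p$ and zero elsewhere, with $\|e_j\|^2=\kappa/n$.

The clouds receive the times $n,n+\tau,n+2\tau,\dots$ in the order
$$B_1,\dots,B_G,\ S_{1,1},\dots,S_{1,K},\ \dots,\ S_{G,1},\dots,S_{G,K}.$$
Using sums of sets, define
$$T_0=\{0\},\qquad C_j=T_{j-1}+B_j,\qquad T_j=C_j+e_j+\bigcup_kS_{j,k}.$$
The block is $\bigcup_{j=1}^G(C_j\cup T_j)$. Its members have squared norm at most $2Gn^{-0.6}$.

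The class $\mathcal F$ consists of $0$, the chain, and blocks of scales $n_1<n_2<\cdots$ on disjoint regions. We let the scales start so high and grow so fast that:

- the block regions have total probability at most $1/2$, and all functions are bounded by $1/2$;
- the blocks before scale $n_l$ have at most $n_l/2$ members in total;
- members of the blocks after scale $n_l$ have squared norm at most $n_l^{-0.7}$.

One more growth condition appears in Step 1. Any leftover probability goes to an unused region. The blocks are finite and their supremum norms tend to zero, so $\mathcal F$ is compact.

### C.2 Detection of clouds

**Lemma 5.** *The following hold uniformly over the clouds of a block as $n\to\infty$.*

*(a) Let $h$ vanish on the region of a cloud with time $t$, and let $b$ be uniform in that cloud. Then $\mathbb E_bP^t_{h+b}$ is within $o(1)$ of $P_h^t$ in total variation. Any estimator based on these $t$ observations has squared error at least $r^2/2$ with probability $1-o(1)$.*

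*(b) At the time of any cloud, the restrictions of $f^*\in\mathcal F$ to the regions of all earlier clouds of the block can be recovered with error probability at most $\eta=\exp(-n^{0.05})$.*

*Proof.* Let $Q$ be the law obtained from $P_h$ by drawing the labels in the region from $\frac12N(\gamma,1)+\frac12N(-\gamma,1)$, independently of $\sigma$. Its $\chi^2$ divergence from $P_h$ is $p(\cosh\gamma^2-1)\le r^4/p=o(1/n)$. So $Q^t$ and $P_h^t$ are $o(1)$ apart.

The log likelihood ratio of the $w$th member against $Q$ is
$$\Lambda_t(w)=\sum_{i\le t,\ X_i\text{ in the region}}\big[\gamma\sigma_{i,w}Y_i-\ln\cosh(\gamma Y_i)\big].$$
Under that member, the increments have mean $\mu$ and are $O(\gamma)$-sub-Gaussian. Hence, for $t'\le2n$,
$$P\big(|\Lambda_{t'}(w)-t'\mu|>\theta\big)\le2\exp\big(-cp(nr^2)^{1/3}\big)=:\eta_0.$$

(a) Under $Q$, given the regions and labels, the variables $e^{\Lambda_t(w)}$ are i.i.d. with mean one. Set to zero those exceeding $e^{t\mu+\theta}$. This removes expected mass at most $\eta_0$. The average of the remaining variables has conditional variance at most $e^{t\mu+\theta}/W\le e^{-\theta}$. Thus the mixture is within $2\eta_0+e^{-\theta/2}$ of $Q^t$.

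The same truncation shows that any guess of $w$ succeeds with average probability at most $\eta_0+e^{-\theta}$. The open balls of radius $r/\sqrt2$ around the members are disjoint, which gives the error bound.

(b) For each earlier cloud, with time $t$, output an index with $\Lambda_{t+\tau}(w)\ge t\mu+3\theta$, or the zero function if there is none. Since $\tau\mu\ge4\theta$, the true index fails this test with probability at most $\eta_0$. Every incorrect index has $\mathbb Ee^{\Lambda_{t+\tau}(w)}=1$. So the probability that any of them passes is at most $2e^{-\theta}$. Sum over the clouds, using $nr^2\ge n^{0.2}$. ∎

### C.3 The contradiction

Suppose (5) fails. Then the coverage in (5) is at least some $\alpha>0$ for all $f^*$ and all large $N$. Write $\pi_t$ for $\pi_t^\beta$. Take a large block scale $n$, and let $\psi=\max_{n\le N\le2n}\psi_N$.

Suppose $h$ vanishes on the region of a cloud and $h+b\in\mathcal F$ for all its members $b$. By Lemma 5(a), at the time $t$ of that cloud,
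$$P_h\big(\mathrm{BER}(\pi_t)\ge r^2/(3\psi)\big)\ge\alpha-o(1).\tag{11}$$

**Step 1: the prior charges the chain.** Suppose it does not. Then PER is bounded away from zero at $f^*=s_{27}$. Partition the points outside the chain into cells: each member of the first $l$ blocks is one cell, and everything else forms one more cell.

Condition on the inputs and on the labels outside the regions of those $l$ blocks. The log posterior odds of two distinct cells of positive mass are then Gaussian. Their variance is at least $c_l\beta^2N$, except with probability $C_l/N$. The product of the two posterior masses is at most $e^{-|\text{log odds}|}$, so its mean is at most $C_l/(\beta\sqrt N)$.

Take $N=\lfloor\sqrt{n_{l+1}}\rfloor$. The last cell has squared diameter at most $1/N$. Since $\mathrm{BER}(q)=\frac12\mathbb E_{q\otimes q}\|f-f'\|^2$, we obtain $\mathbb E\,\mathrm{BER}(\pi_N)\le C_l'/(\beta\sqrt N)$, where $C_l'$ depends only on the first $l$ blocks. Our last growth condition is $C_l'\le N^{0.1}$. Then $\psi_N\mathrm{BER}(\pi_N)\to0$ in probability, which contradicts coverage.

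Hence some chain point $s^\circ$ has $\pi(s^\circ)>0$.

**Step 2: some chain point $h_0\le1/n$ has $\pi(h_0)\ge\exp(-3\ln^5n)$.** Let $\omega=\ln^4n$, and let $s$ maximize $\pi(s)s^{-\omega}$ over the chain points $s\ge n^{-2}$. Then $\pi(s)\ge\pi(s^\circ)s^\omega$. It therefore suffices to show that $s\le1/n$.

Suppose $s>1/n$. Take $f^*=s-\zeta$, the next chain point, and $t=\lceil2\omega/(\beta s\zeta)\rceil$. By (10), $\omega\le t\le n^3$ and $\beta t\zeta^2\ge\frac12\ln^2n$.

With probability $1-o(1)$, region $0$ contains $N_0=(1+o(1))t/2$ observations, whose labels sum to $N_0(s-\zeta+o(\zeta))$. On this event, the contribution of region $0$ to the tempered log likelihood ratio of $s+z$ against $s$ is
$$-(1+o(1))\beta N_0\zeta z-\beta N_0z^2/2,\qquad\text{where }\beta N_0\zeta=(1+o(1))\omega/s .$$

For a chain point $s+z\ge n^{-2}$, the log prior odds are at most $\omega z/s$. This cancels the linear term up to $o(\beta N_0\zeta|z|)$. If $z\ne0$, then $|z|\ge\zeta$. So each of these $O(\ln^3n)$ points has posterior odds at most $e^{-c\ln^2n}$.

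Every other function takes a value in $[0,n^{-2})$ on region $0$. Their combined odds are at most
$$\pi(s)^{-1}e^{-\beta N_0s^2/3}\,\Xi,$$
where $\Xi$ is the prior integral of the tempered likelihood ratio from the other regions. It has mean at most one. By (10), $\beta N_0s^2/3\ge(1-o(1))\omega\ln^2(1/s)$. Since $\ln(1/s)\ge3$, the combined odds are at most $e^{-\omega}\Xi$.

Thus, with probability $1-o(1)$, the posterior puts mass at least $1-n^{-10}$ on $s$. Then $\psi_t\mathrm{BER}\le1/t$, while $\mathrm{PER}\ge\zeta^2/3\ge\ln^2n/(6t)$. This contradicts coverage and proves the claim.

Since $h_0\le1/n$, the laws $P_{h_0}^n$ and $P_0^n$ are $o(1)$ apart. Applying (11) to $B_1$ gives
$$\mathbb E_{h_0}\mathrm{BER}(\pi_n)\ge\alpha R^2/(6\psi).\tag{12}$$

**Step 3: the case $\beta<1$.** We have $\mathbb E_{h_0}(p_f^n/p_{h_0}^n)^\beta\le\exp(-c_\beta n\|f-h_0\|^2)$. Bound the posterior normalizer below by $\pi(h_0)$. The expected posterior mass of $\{\|f-h_0\|^2>\ln^6n/n\}$ is then at most $\exp(3\ln^5n-c_\beta\ln^6n)$.

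Hence $\mathbb E_{h_0}\mathrm{BER}(\pi_n)\le2\ln^6n/n$. This contradicts (12), because $0.6+1/3<1$.

From now on $\beta=1$. Put
$$x_0=\pi(h_0),\qquad x_j=\pi(T_j),\quad y_j=\pi(C_j)\quad(j\ge1),\qquad\varrho=\ln^{-2}n.$$
A draw from the prior and a subsequent draw from the posterior each have the same joint law with the data. By Lemma 5(b), at any cloud time $t$,
$$\sum_h\pi(h)\,\mathbb E_h\pi_t(f\text{ differs from }h\text{ on the region of an earlier cloud})\le2\eta.\tag{13}$$

**Step 4: $y_j\le\varrho^2x_j+2\eta Kn^3$.** Fix $h\in C_j$, and put $h^+=h+e_j$ and $U_k=h^++S_{j,k}$. Let $t_k$ be the time of $S_{j,k}$. Let $D_k$ be the complement in $\mathcal F$ of $\{h\}\cup U_k\cup\dots\cup U_K$. By the order of the times, every member of $D_k$ differs from $h$ on the region of a cloud earlier than $S_{j,k}$.

Call $h$ *good* if $\pi(h)>0$ and $\mathbb E_h\pi_{t_k}(D_k)\le n^{-3}$ for all $k$. By (13), the other points of $C_j$ have total mass at most $2\eta Kn^3$.

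For good $h$, Cauchy–Schwarz and $\mathbb E_h(p_{h^+}^{t_k}/p_h^{t_k})^2\le e^{4\kappa}$ give $\mathbb E_{h^+}\pi_{t_k}(D_k)\le1/n$. Define
$$Q_k=\sum_{l\ge k}2^{k-l-1}\pi_{t_k}(U_l).$$
Bounding the variance by the second moment about $h^+$ gives
$$\mathrm{BER}(\pi_{t_k})\le\kappa/n+2r_k^2Q_k+\pi_{t_k}(D_k).$$
So (11) implies $\mathbb E_{h^+}Q_k\ge\alpha/(13\psi)$.

For $k\le K+1$, define a weight $w_k$ equal to $1$ at $h$, to $(1-2^{k-1-l})_+$ on $U_l$, and to $0$ elsewhere. The process
$$V_t(w)=\sum_fw(f)\pi(f)\,p_f^t/p_{h^+}^t$$
is a martingale under $P_{h^+}$. On $U_l$ with $l\ge k$, we have $w_k-w_{k+1}=2^{k-l-1}$. Therefore
$$V_{t_k}(w_{k+1})=V_{t_k}(w_k)-Q_kV_{t_k}(1)\le(1-Q_k)V_{t_k}(w_k).$$

Take logarithms, and apply Jensen's inequality between consecutive times. Since $w_{K+1}$ is the indicator of $h$,
$$\ln\pi(h)-\kappa\le\mathbb E_{h^+}\ln V_{t_K}(w_{K+1})\le\ln\Big(\pi(h)+\sum_k\pi(U_k)\Big)-\frac{\alpha K}{13\psi}.$$
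The assumption on $\psi_N$ gives $K/(\psi\ln\ln n)\to\infty$. Hence $\pi(h)\le\varrho^2\sum_k\pi(U_k)$ for large $n$. Summing over good $h$ proves the claim.

**Step 5: $x_0\le4^{-G}$.** Fix $1\le j<G$ and $h\in T_j$, and let $t$ be the time of $B_{j+1}$. Let $E_h$ be the set of functions that differ from $h$ on a region of $B_1,\dots,B_j$. Any other function lies in $C_i\cup T_i$ for some $i\ge j$, at squared distance at most $(i-j)R^2+3Gn^{-0.7}$ from $h$. So (11) gives
$$\frac{\alpha R^2}{6\psi}\le3Gn^{-0.7}+R^2\sum_{i>j}(i-j)\,\mathbb E_h\pi_t(C_i\cup T_i)+\mathbb E_h\pi_t(E_h).\tag{14}$$
By (13), $\sum_{h\in T_j}\pi(h)\mathbb E_h\pi_t(E_h)\le2\eta$.

To bound the other terms, write $m_A=\sum_{f\in A}\pi(f)p_f^t$. For disjoint sets $A,A'$,
$$\sum_{h\in A}\pi(h)\mathbb E_h\pi_t(A')=\int\frac{m_Am_{A'}}{m_{\mathcal F}}\le\frac12\int\sqrt{m_Am_{A'}}.\tag{15}$$
If two regression functions differ by $e$ with $|e|\le1$, their one-sample Hellinger affinity is $\mathbb E\exp(-e(X)^2/8)\le\exp(-\|e\|^2/9)$.

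Affinity can only increase if we discard all labels outside the regions of the markers $e_{j+1},\dots,e_G$. Members of $T_j$ carry none of these markers. All members of $C_{j+d}$ carry exactly the first $d-1$, and all members of $T_{j+d}$ carry exactly the first $d$. Since $e^{-\kappa/9}=\varrho$, the two corresponding instances of (15) are at most
$$\tfrac12\varrho^{d-1}\sqrt{x_jy_{j+d}}\qquad\text{and}\qquad\tfrac12\varrho^d\sqrt{x_jx_{j+d}}.$$

The same estimates hold for $j=0$, with $\{h_0\}$ in place of $T_0$. To obtain (14), use (12) and the second moment about $0$. Take $E_{h_0}$ to be the functions outside the block with squared norm above $n^{-0.7}$. There are at most $n$ of them. By (15), their total contribution is at most $n\exp(-n^{0.3}/18)\le2\eta$.

Multiply (14) by $\pi(h)$, sum over $h$, and use Step 4. For $0\le j<G$,
$$\frac\alpha{7\psi}x_j\le\sqrt{x_j}\sum_{d=1}^{G-j}d\varrho^d\sqrt{x_{j+d}}+\exp(-n^{0.04}).$$

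We show $x_j\le4^{j-G}$ by backward induction. This is clear for $j=G$. If it holds for all larger indices but fails at $j$, dividing the last display by $x_j$ gives
$$\frac\alpha{7\psi}\le\sum_{d\ge1}d(2\varrho)^d+4^G\exp(-n^{0.04})=O(\ln^{-2}n).$$
This is impossible, because $\psi\le\ln n$.

Thus $\pi(h_0)\le4^{-G}\le\exp(-\ln^6n)$, which contradicts Step 2. ∎

## D Proof of Theorem 3

First draw $f^*$ from an arbitrary prior $\pi$. The posterior means $m_N$ then form a martingale in $L^2(\nu)$.

For $k\ge1$, put $v_k=(4M^2+1)2^{1-k}$. Let $\tau_k$ be the first $N\ge0$ with $\mathrm{BER}(\pi_N)\le v_k$. Define $H_k=\sup_{N\ge\tau_k}\mathrm{PER}(\pi_N)$, with $H_k=0$ if $\tau_k=\infty$.

Given the data up to a finite $\tau_k$, the mean of $\|f^*-m_{\tau_k}\|^2$ is at most $v_k$. By Doob's inequality, the conditional mean of $\sup_{N\ge\tau_k}\|m_N-m_{\tau_k}\|^2$ is at most $4v_k$. Hence $\mathbb EH_k\le9v_k$.

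For $N\ge16$, take the largest $k$ with $v_k\ge\mathrm{BER}(\pi_N)+1/N$. Then
$$\tau_k\le N,\qquad v_k<2\big(\mathrm{BER}(\pi_N)+1/N\big),\qquad k\le C\ln N.$$
The supremum in Theorem 3 is therefore at most
$$C\sum_{k\ge1}\frac{H_k}{v_k\,k\ln^2(k+1)}.$$
Its mean is at most a constant $C'$, whatever the prior.

Now restrict the supremum to $16\le N\le n$. Let $\varphi_n(\pi,\pi')$ be its expectation when the posterior uses $\pi$ and the truth is drawn from $\pi'$. This function is linear in $\pi'$ and jointly weakly continuous by bounded convergence. We have shown that $\varphi_n(\pi,\pi)\le C'$.

Fan's inequality [24] states that if $\varphi$ is continuous on the square of a compact convex set, concave in its second argument, and at most $C'$ on the diagonal, then some $\pi$ has $\sup_{\pi'}\varphi(\pi,\pi')\le C'$.

The sets of such priors for $\varphi_n$ are therefore nonempty and compact, and they decrease with $n$. By monotone convergence, any prior in their intersection proves the theorem. ∎
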